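# The Asymptotically Optimal Security vs Privacy Trade-off in Weakly Coupled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsystem of a linear Gaussian network must detect an unknown attack from its own measurements and a message from its neighbors, who bound the Fisher information that the message carries about their states. We determine the smallest attack energy that is detectable in the worst case, optimized over all privacy mechanisms and all detectors, including its leading constant as the horizon grows. The result assumes noisy full-state measurements, a nonsingular privacy budget, a constraint on the sum of the two error probabilities, and weak coupling: the neighbors' sensor noise, seen through the interconnection, does not exceed the local noise. An optimal mechanism adds noise concentrated on a thin ellipsoidal shell, drawn jointly if there are several neighbors. Gaussian mechanisms lose an unbounded factor. Their detectable energy grows linearly with the required estimation error variance, whereas the optimum grows with its square root. The coupling threshold is sharp: in isotropic systems just beyond it, an optimal mechanism adds no noise and releases a random subspace of the measurements.

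## 1. Introduction

A subsystem cannot tell an attack from the influence of its neighbors unless they disclose something about their states. Katewa, Anguluri and Pasqualetti [1] formalized the resulting conflict between security and privacy. In their model, the neighbors release a projection of their measurements corrupted by Gaussian noise, privacy is an estimation error covariance, and the monitor runs a $\chi^2$ test. They found that a more private mechanism can improve detection, and attributed this to the suboptimality of the test.

Their analysis leaves open how much security must be lost at a given privacy level when neither the mechanism nor the test is prescribed. It also leaves open whether one should add noise or share fewer measurements. This paper addresses both questions for long horizons.

**Related Work:** Privacy noise can conceal attacks [2]. The resulting design problem has been studied for remote monitors with Gaussian mechanisms [3] and for interconnected systems [4]. Fisher information extends the privacy measure of [1] to general mechanisms [5], and existing optimality results for this measure favor Gaussian noise. It is optimal when security is measured by the divergence caused by an infinitesimal bias [6], and it attains the private Cramér–Rao bound for identification under Gaussian measurement noise [7]. We show that the conclusion changes when one test must detect every sufficiently large attack.

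Sharp constants for detection without privacy are classical [8]. Rates for distributed testing under communication or differential privacy constraints, and the benefit of shared random rotations, appear in [9, 10]. Those models do not have our unknown interconnection signal, which is both a nuisance and the quantity to be protected.

Our mechanism borrows an idea from channel coding, where spherical codebooks have smaller dispersion than Gaussian ones [11]. Our lower bound draws on the proof of Stam's inequality [12], on the principle that Bayesian overlaps concentrate at generic noise levels [13], and on the Malliavin–Stein method [14].

**Contributions:** All results are asymptotic in the horizon and use the assumptions of Section 2. First, under weak coupling, we express the optimal detectable energy through a convex program and construct a mechanism and a test that attain it (Theorem 5.1). The lower bound covers nonlinear, non-Gaussian and noncausal mechanisms with arbitrary memory. Second, at any nonzero coupling, we show that Gaussian mechanisms lose a factor that is unbounded as privacy increases (Theorem 5.2). Third, for isotropic systems, we solve the problem in a range beyond the coupling threshold, where sharing less becomes optimal (Theorem 5.3). Finally, if the measurements themselves must be private, no coupling condition is needed (Corollary 5.4).

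**Mathematical notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Matrix inequalities are in the semidefinite sense. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\mathcal U=\varphi\circ\Phi^{-1}$. Limits are taken as the horizon $T\to\infty$, and $\simeq$ means that the ratio tends to one. Constants $C$ do not depend on $T$, the mechanism or the detector. Random variables that tend to zero in $L^1$ and $L^2$ are written $o_1$ and $o_2$.

## 2. Problem Formulation

As in [1], Subsystem 1 and the sensors obey
$$x_1(k+1)=A_1x_1(k)+B_1x_{-1}(k)+a_1(k)+w_1(k),\qquad y_i(k)=C_ix_i(k)+v_i(k),$$
where $x_{-1}$ collects the states of the other subsystems and $a_1$ is the attack. The noises are white with positive definite covariances. They and $x_1(0)$ are independent, zero-mean and Gaussian.

*Assumption 1:* Every $C_i$ has full column rank.

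Replacing each $y_i(k)$ by the weighted least squares estimate of $x_i(k)$ discards only independent noise, so we take $C_i=I$. Subsystem 1 observes $y_1(1),\dots,y_1(T)$, or equivalently $z(0)=y_1(1)$ and $z(k)=y_1(k+1)-A_1y_1(k)$. Stacking these vectors and the neighbors' measurements over $k=0,\dots,T-1$ gives
$$z=a+Gx+n,\qquad y=x+v. \tag{1}$$
Here $G=I_T\otimes B_1$, and $n\sim\mathcal N(0,\Sigma_n)$ and $v\sim\mathcal N(0,\Sigma_v)$ are independent. Following [1], the attack $a\in\mathbb R^q$ and the interconnection signal $x\in\mathbb R^d$ are deterministic and unknown.

A *mechanism* is any randomized map from $y$ to a message $m$ in a standard Borel space. The Fisher information of $m$ about $x$ always exists and equals
$$J(x)=\operatorname{Cov}_x\big(\Sigma_v^{-1}\mathbb E_x[v\mid m]\big).$$

**Definition 1 (Admissible mechanism).** Given a privacy level $\Sigma_r>0$, a mechanism is admissible if $J(x)\le(\Sigma_v+\Sigma_r)^{-1}$ for all $x$.

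Every unbiased estimate of $x$ from an admissible message has error covariance at least $\Sigma_v+\Sigma_r$. This is the guarantee obtained in [1] by adding noise $\mathcal N(0,\Sigma_r)$.

*Assumption 2:* $\|\Sigma_r\|$ and $\|\Sigma_r^{-1}\|$ are bounded uniformly in $T$.

The matrix $\Sigma_n$ is banded with bounded entries, and $\Sigma_n\ge I_T\otimes\Sigma_{w_1}$. Thus $G$, $\Sigma_n^{\pm1}$, $\Sigma_v^{\pm1}$ and $\Sigma_r^{\pm1}$ are uniformly bounded, and $q,d$ are proportional to $T$. Sections 3 and 4 use no other property of (1).

A *detector* raises an alarm with probability $\psi(z,m)$. Its worst-case false alarm and detection probabilities are
$$P_F=\sup_x\mathbb E_{0,x}\psi,\qquad P_D(E)=\inf_{x,\ \|a\|^2\ge E}\mathbb E_{a,x}\psi .$$

**Definition 2 (Detectable energy).** Fix $\alpha\in(0,1/2)$ and let $h=\Phi^{-1}(1-\alpha)$. The detectable energy $\mathcal E^*$ is the infimum of all $E$ for which some admissible mechanism and some detector satisfy $P_F+1-P_D(E)\le2\alpha$.

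Our results depend on
$$\Gamma=\Sigma_n+G\Sigma_vG^\top,\qquad R=G\Sigma_rG^\top,\qquad \kappa=\|\Gamma^{-1/2}G\Sigma_v^{1/2}\|^2 .$$
The number $\kappa$ is the largest share of the noise $\Gamma$ that is due to the neighbors' sensors, and it is bounded away from one. We call the system *weakly coupled* if $\kappa\le1/2$, that is, if $G\Sigma_vG^\top\le\Sigma_n$. A sufficient condition for all $T$ is $B_1\Sigma_{v_{-1}}B_1^\top\le\Sigma_{w_1}$.

**Remark 1 (Several neighbors).** A mechanism acts on the aggregate $y$, so our lower bound also covers neighbors that act separately. The mechanism of Section 3 does not pool measurements, but it requires the neighbors' noises to be drawn jointly in advance. With one neighbor, no coordination is needed. □

## 3. Attack detection with thin-shell noise

An energy detector is disturbed by fluctuations in the energy of the privacy noise. We show that these fluctuations can be removed at an asymptotically negligible cost in privacy.

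### 3.1 Choice of weights

For $c\ge1$, define
$$V_c=\min_{W\ge I}\Big\{2\operatorname{Tr}(W\Gamma W\Gamma)+\frac4c\operatorname{Tr}(W\Gamma WR)\Big\}. \tag{2}$$

**Lemma 3.1 (Optimal weights).** Let $W$ solve (2), and set $P=\Gamma+2R/c$ and $Q=\Gamma WP+PW\Gamma$. Then $Q\ge0$, $\operatorname{Tr}Q=V_c$ and $\|W\|\le C$. In particular, $V_c$ is of order $T$.

*Proof:* The cost equals $2\|\Gamma^{1/2}WP^{1/2}\|_F^2=\operatorname{Tr}(QW)$. It is strictly convex and coercive, with gradient $2Q$. Writing $D=W-I$, the optimality conditions are $Q\ge0$ and $\operatorname{Tr}(QD)=0$. Hence $\operatorname{Tr}Q=V_c$ and $D^{1/2}QD^{1/2}=0$.

With $\tilde\Gamma=D^{1/2}\Gamma D^{1/2}$ and $\tilde P=D^{1/2}PD^{1/2}\ge\tilde\Gamma$, the last identity reads
$$\tilde\Gamma\tilde P+\tilde P\tilde\Gamma=-D^{1/2}(\Gamma P+P\Gamma)D^{1/2}.$$
Evaluating both quadratic forms at a leading eigenvector of $\tilde\Gamma$ gives $\|\tilde\Gamma\|^2\le\|\Gamma\|\|P\|\|D\|$. Since $\|\tilde\Gamma\|\ge\lambda_{\min}(\Gamma)\|D\|$, the matrix $D$ is bounded. ∎

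If $\Gamma$ and $R$ commute, then $W=I$ satisfies the optimality conditions.

### 3.2 The mechanism

Call a mechanism *measurement-private* if the law of $m$ is differentiable in quadratic mean in $y$, with Fisher information about $y$ at most $\Sigma_r^{-1}$ everywhere. The following form of Stam's inequality is known [7, 12].

**Lemma 3.2 (Measurement privacy implies state privacy).** A measurement-private mechanism is admissible.

*Proof:* Let $\varsigma$ be the score with respect to $y$. The score with respect to $x$ equals both $\mathbb E_x[\varsigma\mid m]$ and $\mathbb E_x[\Sigma_v^{-1}v\mid m]$. It is therefore a conditional expectation of $(\Sigma_v+\Sigma_r)^{-1}(\Sigma_r\varsigma+v)$. As $\mathbb E[\varsigma\mid y]=0$, this vector has covariance at most $(\Sigma_v+\Sigma_r)^{-1}$. ∎

Let $W$ solve (2) with $c=1$, and put
$$H=G^\top WG,\qquad g(r)=\frac{r^\top Hr-\operatorname{Tr}(H\Sigma_r)}{\sqrt T},\qquad \lambda=\sqrt{\log T},\qquad \mu=1+T^{-1/4}.$$
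Let $r$ be independent of the data, with density $Z^{-1}e^{-\lambda g(r)^2/2}$ relative to $\mathcal N(0,\Sigma_r)$, where $Z$ is the normalizing constant. The *thin-shell mechanism* is
$$m=y+\mu r. \tag{3}$$
Since $r$ can be drawn in advance, each sample can be released as soon as it is measured.

**Lemma 3.3 (Privacy and concentration).** For large $T$, mechanism (3) is measurement-private. Moreover, $Z^{-1}\le T^{o(1)}$ and $g(r)\to0$ in probability.

*Proof:* Under $\mathcal N(0,\Sigma_r)$, the variable $g$ has mean zero and bounded variance. Jensen's inequality gives $Z^{-1}\le e^{C\lambda}=T^{o(1)}$. Hence the expectation of any nonnegative function of $r$ is at most $T^{o(1)}$ times its Gaussian value.

The location Fisher information of $r$ is the expected Hessian of its negative log-density:
$$\Sigma_r^{-1}+\lambda\,\mathbb E\Big[\frac{4Hrr^\top H}{T}+\frac{2g(r)H}{\sqrt T}\Big]\le\big(1+T^{-1/2+o(1)}\big)\Sigma_r^{-1}\le\mu^2\Sigma_r^{-1}.$$
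Scaling $r$ by $\mu$ proves the first claim.

Under the Gaussian law, the $k$-th cumulant of $g$ is $O(T^{1-k/2})$, so all its subsequential limits are centered normal laws, possibly degenerate. Thus, for each $\epsilon>0$, the Gaussian probability of $|g|\le\epsilon$ is eventually at least some $p_\epsilon>0$. Under the law of $r$ we obtain
$$\mathbb P(|g|>2\epsilon)\le e^{-2\lambda\epsilon^2}\big/\big(p_\epsilon e^{-\lambda\epsilon^2/2}\big)\to0. \qquad ∎$$

### 3.3 The test

The monitor forms the residual $e=z-Gm$, which does not depend on $x$, and the statistic
$$\Lambda=e^\top We-\operatorname{Tr}(W\Gamma)-\mu^2\operatorname{Tr}(WR).$$

**Theorem 3.4 (Achievable performance).** Let $h'>0$ and $E=2h'\sqrt{V_1}$. Under (3), the test $\Lambda>E/2$ has both $P_F$ and $1-P_D(E)$ at most $\Phi(-h')+o(1)$.

*Proof:* Let $\nu=n-Gv\sim\mathcal N(0,\Gamma)$. Then $e=a+\nu-\mu Gr$ and
$$\Lambda=a^\top Wa+2a^\top W(\nu-\mu Gr)+\mu^2\sqrt T\,g(r)+N,$$
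where $N=\nu^\top W\nu-\operatorname{Tr}(W\Gamma)-2\mu\,\nu^\top WGr$.

Given $r$, the variable $N$ is a centered Gaussian quadratic polynomial with variance
$$2\operatorname{Tr}(W\Gamma W\Gamma)+4\mu^2r^\top G^\top W\Gamma WGr .$$
Under the Gaussian law, the quadratic form in $r$ has mean $\operatorname{Tr}(W\Gamma WR)$ and variance $O(T)$. Since $Z^{-1}\le T^{o(1)}$, the conditional variance of $N$ is $V_1+o_P(T)$. Likewise $\|r\|^2=O_P(T)$. Each conditional cumulant of $N$ is $O(T+\|r\|^2)$, so $N/\sqrt{V_1}$ converges in law to $\mathcal N(0,1)$.

The term containing $g$ is $o_P(\sqrt T)$ by Lemma 3.3. This proves the bound on $P_F$.

If $\|a\|^2\ge E$, the term linear in $a$ has second moment at most $T^{o(1)}\|a\|^2$. It is therefore $o_P(\|a\|^2)$, uniformly in $a$. As $W\ge I$, we get $\Lambda\ge E+N-o_P(\sqrt T)$ uniformly, which proves the bound on $P_D$. ∎

## 4. Limits imposed by privacy

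We now exhibit one random attack that is hard to detect under every admissible mechanism. Define
$$c(\kappa)=\max_{k=1,2,\dots}k\kappa^{k-1}.$$
This function equals $1$ on $[0,1/2]$ and $2\kappa$ on $[1/2,2/3]$. It is Lipschitz on compact subsets of $[0,1)$.

**Theorem 4.1 (A least favorable attack).** Let $c=c(\kappa)$, let $W,Q$ be as in Lemma 3.1, and fix $h'>0$. Draw independently
$$x\sim\mathcal N(0,L\Sigma_v),\qquad a\sim\mathcal N\big(0,\,2h'Q/\sqrt{V_c}\big),$$
where $L\ge T$. Uniformly over admissible mechanisms and detectors, the alarm probability under this attack exceeds the alarm probability under $a=0$ by at most $2\Phi(h')-1+o(1)$.

The proof increases the attack covariance continuously and writes the derivative of the alarm probability as a correlation with a score. Privacy bounds the variance of that score. To obtain the exact constant, we also show that the score is nearly Gaussian, conditionally on the neighbors' data, whatever the mechanism. This uses the stable fields and the three lemmas in the Appendix.

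*Proof:* Consider any sequence of admissible mechanisms and detectors. Change coordinates so that $\Sigma_v=I$. Fix a small $\epsilon>0$ and let $T$ be large. Constants $C$ below do not depend on $\epsilon$.

*Step 1: The posterior.* Let $t_0=L/(L+1)$, $b=t_0y$ and $\omega=(b,m)$. Then $x=b+\sqrt{t_0}\,\xi$, where $\xi$ is standard Gaussian and independent of $\omega$. For $t>0$, let $X_t=b+\sqrt t\,\xi$, and let $\ell_t$ be the negative log-density of $X_t$ given $m$. We use the standard score identities
$$\nabla\ell_t(X_t)=t^{-1/2}\,\mathbb E[\xi\mid X_t,m],\qquad \nabla\ell_{t'}(X')=\mathbb E[\nabla\ell_t(X_t)\mid X',m], \tag{4}$$
where $X'$ is $X_t$ plus independent noise $\mathcal N(0,(t'-t)I)$.

At $t_0$, the first identity gives $\nabla\ell_{t_0}(x)=x/L-\mathbb E[v\mid x,m]$. These two terms are uncorrelated, so the second moment matrix is $I/L+\mathbb EJ(x)$.

Choose $t\in[1,e^\epsilon]$ by Lemma A.1, and put $\hat\xi=\mathbb E[\xi\mid X_t,m]$. Admissibility and (4) imply
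$$\hat J:=\mathbb E[\hat\xi\hat\xi^\top]=\mathbb E[\hat\xi\xi^\top]\le(I+\Sigma_r)^{-1}+C\epsilon I .$$
Consequently $0<(I-\hat J)^{-1}\le I+\Sigma_r^{-1}+C\epsilon I$. Define
$$\eta=\Sigma_r(I-\hat J)^{-1}(\hat\xi-\hat J\xi).$$
Direct calculation gives
$$\mathbb E[\eta\xi^\top]=0,\qquad \mathbb E[\eta\eta^\top]=\Sigma_r\big[(I-\hat J)^{-1}-I\big]\Sigma_r\le\Sigma_r+C\epsilon I, \tag{5}$$
$$\Sigma_r\xi-\eta=\Sigma_r(I-\hat J)^{-1}(\xi-\hat\xi). \tag{6}$$

*Step 2: The derivative of the alarm probability.* Let the attack covariance be $\theta Q/\sqrt T$, with $0\le\theta\le\bar\theta:=2h'\sqrt{T/V_c}$. Given $\omega$, we have $z\sim\mathcal N(Gb,\Gamma_\theta)$, where
$$\Gamma_\theta=\Sigma_n+t_0GG^\top+\theta Q/\sqrt T=\Gamma+O(T^{-1/2}).$$
The conditional alarm probability is $\beta_\theta=\mathbb E[f(u)\mid\omega]$, where $u$ is standard Gaussian and $f(u)=\psi(Gb+\Gamma_\theta^{1/2}u,m)$. Set
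$$K=\sqrt t\,\Gamma_\theta^{-1/2}G,\qquad A=\frac{2}{c\sqrt t}\Gamma_\theta^{-1/2}\Gamma WG,\qquad B=\Gamma_\theta^{-1/2}\Gamma W\Gamma\,\Gamma_\theta^{-1/2},$$
and $M=\mathbb E[(uu^\top-I)f\mid\omega]$. Differentiating the Gaussian density and substituting $Q$ yields
$$\sqrt T\,\partial_\theta\beta_\theta=\tfrac12\operatorname{Tr}\big(\Gamma_\theta^{-1/2}Q\Gamma_\theta^{-1/2}M\big)=\operatorname{Tr}(BM)+\operatorname{Tr}(A\Sigma_rK^\top M). \tag{7}$$

Since $\|K\|^2\le\kappa+C\epsilon<1$, we may take $(u,\xi)$ jointly Gaussian and independent of $\omega$, with $\mathbb E[u\xi^\top]=K$. Let $\mathcal D$ be the operator of Lemma A.2. By part (ii) of that lemma, the last term of (7) equals $\mathbb E[(\mathcal Df)^\top A\Sigma_r\xi\mid\omega]$.

Moreover,
$$Gb+\Gamma_\theta^{1/2}u=GX_t+\Gamma_\theta^{1/2}(u-K\xi),$$
and $u-K\xi$ is independent of $(\omega,\xi)$. Thus $\mathcal Df$ is a bounded function of $(X_t,m)$ alone. By (6) and Lemma A.1,
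$$\mathbb E\big|(\mathcal Df)^\top A(\Sigma_r\xi-\eta)\big|\le C\,\mathbb E\|\operatorname{Cov}(\xi\mid X_t,m)\|^{1/2}=o(\sqrt T).$$
We can therefore replace $\Sigma_r\xi$ by $\eta$ and obtain
$$\partial_\theta\beta_\theta=\mathbb E[fS\mid\omega]+o_1,\qquad S=\frac{u^\top Bu-\operatorname{Tr}B+\mathcal D^*(A\eta)}{\sqrt T}. \tag{8}$$

*Step 3: The variance of the score.* The two parts of $S$ are uncorrelated, because $\mathcal D(u^\top Bu)=2BK\xi$ and $\mathbb E[\eta\xi^\top]=0$. Lemma A.2(i) and (5) give
$$\begin{aligned}T\,\mathbb ES^2&\le2\operatorname{Tr}B^2+(c+C\epsilon)\operatorname{Tr}\big(A(\Sigma_r+C\epsilon I)A^\top\big)\\&\le2\operatorname{Tr}(W\Gamma W\Gamma)+\frac4c\operatorname{Tr}(W\Gamma WR)+C\epsilon T=V_c+C\epsilon T.\end{aligned}$$
Hence $\sigma_\theta=\mathbb E[S^2\mid\omega]^{1/2}$ satisfies
$$\mathbb E\sigma_\theta\le\sqrt{V_c/T}+C\epsilon. \tag{9}$$

*Step 4: The score is nearly Gaussian.* By Lemma A.1, $\hat\xi/\sqrt T$ is within $C\epsilon$ in $L^2$ of a stable gradient. The field $\xi/\sqrt T$ is itself a stable gradient. Apply Lemma A.2(iii) to the two corresponding terms of $A\eta/\sqrt T$, and note that the quadratic part of $S$ has the stable gradient $2Bu/\sqrt T$. It follows that $S$ is within $C\epsilon$ in $L^2$ of a function with conditional mean zero and a stable gradient.

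Lemma A.3 and (8) now give
$$\partial_\theta\beta_\theta\le\sigma_\theta\,\mathcal U(\beta_\theta)+e_\theta,\qquad e_\theta\ge0,\qquad \mathbb Ee_\theta\le C\epsilon+o(1). \tag{10}$$
The argument applies to every sequence $\theta=\theta(T)\in[0,\bar\theta]$, so (9) and (10) hold uniformly in $\theta$.

*Step 5: Integration.* Let $k(p)=\min\{1,\varphi(h')/\mathcal U(p)\}$. The substitution $p=\Phi(s)$ shows that
$$\int_0^1(1-k(p))\,dp=2\Phi(h')-1-2h'\varphi(h').$$
By (10),
$$\begin{aligned}\beta_{\bar\theta}-\beta_0&=\int_{\beta_0}^{\beta_{\bar\theta}}(1-k(p))\,dp+\int_0^{\bar\theta}k(\beta_\theta)\,\partial_\theta\beta_\theta\,d\theta\\&\le2\Phi(h')-1-2h'\varphi(h')+\int_0^{\bar\theta}\big(\varphi(h')\sigma_\theta+e_\theta\big)\,d\theta .\end{aligned}$$
Take expectations and use (9) with $\bar\theta\sqrt{V_c/T}=2h'$. This gives $\mathbb E[\beta_{\bar\theta}-\beta_0]\le2\Phi(h')-1+C\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

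## 5. The optimal detection vs privacy trade-off

We can now state the main result.

**Theorem 5.1 (Optimal trade-off).** Under Assumptions 1 and 2,
$$(2h-o(1))\sqrt{V_{c(\kappa)}}\le\mathcal E^*\le(2h+o(1))\sqrt{V_1}.$$
In particular, if the system is weakly coupled, then
$$\boxed{\ \mathcal E^*\simeq2h\,\Big(\min_{W\ge I}\big\{2\operatorname{Tr}(W\Gamma W\Gamma)+4\operatorname{Tr}(W\Gamma WR)\big\}\Big)^{1/2}\ }$$
and the thin-shell mechanism with the test of Theorem 3.4 is asymptotically optimal.

*Proof:* The upper bound follows from Lemmas 3.2 and 3.3 and from Theorem 3.4 with any $h'>h$.

For the lower bound, take $0<h'<h$. By Lemma 3.1, the energy of the attack in Theorem 4.1 has mean $2h'\sqrt{V_c}$ and bounded variance. It therefore exceeds $E=2h'\sqrt{V_c}-T^{1/4}$ with probability tending to one. For large $T$, every admissible mechanism and detector then satisfy
$$P_D(E)-P_F\le2\Phi(h')-1+o(1)<1-2\alpha .$$
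Thus $\mathcal E^*\ge E$. Let $h'\uparrow h$. ∎

Since $V_c\ge V_1/c$, the thin-shell mechanism is asymptotically within a factor $\sqrt{c(\kappa)}$ of optimal at any coupling. This factor does not depend on the privacy level.

We next compare with *Gaussian mechanisms* $m=S_0y+r_0$, where $S_0$ is a deterministic matrix and $r_0$ is independent Gaussian noise. This class contains the mechanisms of [1] and also allows correlation over time.

**Theorem 5.2 (Cost of Gaussian mechanisms).** Under Assumptions 1 and 2, the detectable energy over admissible Gaussian mechanisms and all detectors is
$$\mathcal E^{\rm G}\simeq2h\sqrt{2\operatorname{Tr}[(\Gamma+R)^2]}.$$
If $B_1\ne0$, then $\liminf\mathcal E^{\rm G}/\mathcal E^*>1$. If also $\Sigma_r=\sigma^2I$ with $\sigma\ge1$ fixed, then for large $T$ the energy $\mathcal E^*$ is of order $\sigma\sqrt T$ and $\mathcal E^{\rm G}$ is of order $\sigma^2\sqrt T$, with constants independent of $\sigma$.

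*Proof:* The formula follows the classical argument [8]. Let $\bar\Gamma=\Gamma+R$. With $S_0=I$ and $r_0\sim\mathcal N(0,\Sigma_r)$, the residual is $\mathcal N(a,\bar\Gamma)$. Thresholding its squared norm, as in Theorem 3.4, gives the upper bound.

Conversely, let $x\sim\mathcal N(0,LI)$. Under a Gaussian mechanism, $z-G\,\mathbb E[x\mid m]$ equals $a$ plus Gaussian noise that is independent of $m$ and has covariance $\Sigma_n+G(J+I/L)^{-1}G^\top$. By admissibility, this covariance dominates a matrix that tends to $\bar\Gamma$ as $L\to\infty$. Additional independent noise cannot help the detector.

For $a\sim\mathcal N(0,\theta\bar\Gamma^2)$, it follows that $P_D(E)-P_F$ is at most $\mathbb P(\|a\|^2<E)$ plus the total variation distance between $\mathcal N(0,\bar\Gamma)$ and $\mathcal N(0,\bar\Gamma+\theta\bar\Gamma^2)$. Take $\theta=2h'\sqrt{2/\operatorname{Tr}\bar\Gamma^2}$. The log-likelihood ratio is asymptotically $\mathcal N(-2h'^2,4h'^2)$ under the first law, so the distance tends to $2\Phi(h')-1$. Also $\|a\|^2=2h'\sqrt{2\operatorname{Tr}\bar\Gamma^2}+O_P(1)$. Letting $h'\uparrow h$ gives the lower bound.

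Taking $W=I$ in (2) shows that $V_1\le2\operatorname{Tr}\bar\Gamma^2-2\operatorname{Tr}R^2$. Since $W^2\ge I$, we also have $V_c\ge(4/c)\lambda_{\min}(\Gamma)\operatorname{Tr}R$. The remaining claims follow from Theorem 5.1. ∎

### 5.1 Privacy by sharing less

Consider the *isotropic* case $G=I$, $\Sigma_n=s_nI$, $\Sigma_v=s_vI$ and $\Sigma_r=s_rI$. It arises, for example, for two scalar subsystems with $A_1=0$ and $B_1=1$. Put $s=s_n+s_v$, so that $\kappa=s_v/s$.

**Theorem 5.3 (From adding noise to sharing less).** In the isotropic case with $\kappa\le2/3$,
$$\mathcal E^*\simeq2h\sqrt{q\Big(2s^2+\frac{4s\,s_r}{\max\{1,2\kappa\}}\Big)}.$$
For $\kappa\le1/2$, this is attained by thin-shell noise. For $1/2\le\kappa\le2/3$, it is attained by releasing a uniformly random projection of $y$ without added noise. The boxed formula of Theorem 5.1 fails for every $\kappa>1/2$.

*Proof:* Theorem 5.1 gives the lower bound, and the upper bound for $\kappa\le1/2$.

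Let $p=s_v/(s_v+s_r)$ and $k=\lfloor pq\rfloor$. Draw a uniformly random $k\times q$ matrix $U$ with orthonormal rows, and release $m=(U,Uy)$. Then $J=kI/(qs_v)$, so the mechanism is admissible.

The residual $Uz-Uy$ equals $Ua$ plus independent noise $\mathcal N(0,sI_k)$. The law of $\|Ua\|^2/\|a\|^2$ does not depend on $a$ and concentrates at $p$. Thresholding the squared norm of the residual therefore detects energy
$$(2h+o(1))\frac{s\sqrt{2k}}{p}=(2h+o(1))\sqrt{q\Big(2s^2+\frac{4s\,s_r}{2\kappa}\Big)}.$$
This matches the lower bound on $[1/2,2/3]$. For every $\kappa>1/2$, its leading constant is strictly below that of $2h\sqrt{V_1}$. ∎

The benefit of sharing less found in [1] concerns particular attacks and a particular test. Theorem 5.3 identifies a benefit that persists for worst-case attacks and optimal detectors, at equal privacy.

### 5.2 Privacy of the measurements

The coupling condition arises because Definition 1 counts sensor noise toward privacy. It disappears when the measurements themselves are protected, as in [7].

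**Corollary 5.4 (Arbitrary coupling).** Under Assumptions 1 and 2, the detectable energy over measurement-private mechanisms is asymptotic to $2h\sqrt{V_1}$, for every $\kappa$.

*Proof:* The upper bound follows from Lemma 3.3 and Theorem 3.4.

For the lower bound, split $v=v'+v''$ into independent parts with covariance $\Sigma_v/2$, and put $x'=x+v'$. By Lemma 3.2, the Fisher information about $x'$ is at most $(\Sigma_v/2+\Sigma_r)^{-1}$.

Let $x\sim\mathcal N(0,T\Sigma_v)$ and $\varrho=2T/(2T+1)$. Then $x-\varrho x'\sim\mathcal N(0,\varrho\Sigma_v/2)$ is independent of $(x',v'')$. Hence $(z,y)$ follows (1) with state $x'$ and with $(G,\Sigma_n,\Sigma_v)$ replaced by
$$\big(\varrho G,\ \ \Sigma_n+\varrho G\Sigma_vG^\top/2,\ \ \Sigma_v/2\big).$$
This model is weakly coupled, and its value $V_1$ differs from the original by a factor $1+O(1/T)$. Apply Theorem 4.1 with $L=2T+1$ and conclude as in Theorem 5.1. ∎

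## 6. Numerical Example

Take two scalar subsystems with $A_1=B_1=1$, unit noise variances and $\Sigma_r=\sigma^2I$. This system is weakly coupled. Apart from its first entry, $\Gamma$ is tridiagonal with diagonal entries $4$ and off-diagonal entries $-1$. Thus $W=I$, and
$$V_1/T\to36+16\sigma^2,\qquad 2\operatorname{Tr}[(\Gamma+R)^2]/T\to36+16\sigma^2+2\sigma^4 .$$
For $\alpha=0.05$, Theorems 5.1 and 5.2 give the following limits of the detectable energy divided by $\sqrt T$.

| $\sigma^2$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Best Gaussian mechanism | 24.2 | 65.5 | 484 | 4671 |
| Optimal mechanism | 23.7 | 46.1 | 133 | 417 |

## 7. Conclusion

For weakly coupled systems with full-state measurements, we determined the long-horizon trade-off between Fisher information privacy and worst-case attack detection over all mechanisms and detectors. Thin-shell noise attains it, and Gaussian noise does not. In isotropic systems, random projection becomes optimal at $\kappa=1/2$.

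The exact constant for state privacy remains open for general systems with $\kappa>1/2$ and for isotropic systems with $\kappa>2/3$. We also have not treated the optimal design for several neighbors that cannot coordinate their noise, or attacks that adapt to the released messages.

## APPENDIX

Here $\xi$ and $u$ are standard Gaussian vectors of dimension $O(T)$, independent of a random element $\omega$. Functions may depend on $\omega$ and $T$. Gradients and operators act with $\omega$ fixed, while $o_1$ and $o_2$ refer to the joint law. With an independent copy $\tilde\xi$, put
$$\xi^\delta=e^{-\delta/2}\xi+\sqrt{1-e^{-\delta}}\,\tilde\xi .$$
The pair $(\xi,\xi^\delta)$ is exchangeable.

**Definition 3 (Stable field).** A sequence of vector-valued functions $F$ is stable if there is a constant $C'$ such that, for every fixed $\delta\in(0,1/2]$,
$$\|F(\xi)\|\le C'+o_2,\qquad \|F(\xi)-F(\xi^\delta)\|\le C'\sqrt\delta+o_2 .$$

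The field $\xi/\sqrt T$ is stable. Stability is preserved by finite sums and by multiplication by bounded matrices.

If $(u,\xi)$ is jointly Gaussian with $\mathbb E[u\xi^\top]=K$, write $\Pi_KF(u)=\mathbb E[F(\xi)\mid u,\omega]$. Resampling $(u,\xi)$ jointly gives
$$\Pi_KF(u)-\Pi_KF(u^\delta)=\mathbb E[F(\xi)-F(\xi^\delta)\mid u,u^\delta,\omega].$$
By Jensen's inequality, $\Pi_K$ preserves stability uniformly in $K$. So do averages of these operators.

**Lemma A.1 (Posterior means are nearly stable).** In the setting of (4), fix $\epsilon\in(0,1/4)$. There exist $t=t(T)\in[1,e^\epsilon]$ and a function $\Psi$ with a stable gradient such that
$$\mathbb E\|\operatorname{Cov}(\xi\mid X_t,m)\|\le C\sqrt T/\epsilon,\qquad \mathbb E\big\|T^{-1/2}\,\mathbb E[\xi\mid X_t,m]-\nabla\Psi(\xi)\big\|^2\le C\epsilon^2 .$$
The stability constant may depend on $\epsilon$, but $C$ does not.

*Proof:* For $s\ge0$, define
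$$\rho(s,\xi)=T^{-1/2}\nabla\ell_{e^s}(b+e^{s/2}\xi),\qquad j(s)=\mathbb E\|\rho(s,\xi)\|^2,\qquad \gamma(s)=\mathbb E\|\operatorname{Cov}(\xi\mid X_{e^s},m)\| .$$
By (4) and $\mathbb E(\|\xi\|-\sqrt d)^2\le C$, we have
$$\|\rho(s,\xi)\|\le C+o_2\quad\text{uniformly in }s. \tag{11}$$

The derivative formula for the minimum mean square error in a Gaussian channel [15], applied given $m$, states that
$$\frac{d}{dt}\mathbb E\|b-\mathbb E[b\mid X_t,m]\|^2=\mathbb E\|\operatorname{Cov}(\xi\mid X_t,m)\|_F^2 .$$
This error is at most $td$. Hence $\int_0^1\gamma(s)\,ds\le C\sqrt T$.

The vector $X'=b+e^{(s+\delta)/2}\xi^\delta$ is $X_{e^s}$ plus independent Gaussian noise. By (4),
$$\Delta(s):=\rho(s,\xi)-\rho(s+\delta,\xi^\delta)$$
has conditional mean zero given $(X',m)$, and $\mathbb E\|\Delta(s)\|^2=j(s)-j(s+\delta)$. In particular, $j$ is nonincreasing. Using this identity twice, the second time with $\xi$ and $\xi^\delta$ exchanged, gives
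$$\mathbb E\|\rho(s,\xi)-\rho(s+2\delta,\xi)\|^2\le2\big(j(s)-j(s+2\delta)\big). \tag{12}$$

Let $\tau=\epsilon^3$. Since $\int_0^\epsilon(j(s)-j(s+\tau))\,ds\le C\tau$, Markov's inequality provides $s_0\in[0,\epsilon]$ with
$$j(s_0)-j(s_0+\tau)\le C\epsilon^2,\qquad\gamma(s_0)\le C\sqrt T/\epsilon .$$
Set $t=e^{s_0}$, $\mathcal I=[s_0,s_0+\tau]$, and
$$F(\xi)=\frac{\sqrt t}{\tau}\int_{\mathcal I}\rho(s,\xi)\,ds .$$
Each $\rho(s,\cdot)$ is a gradient, so $F=\nabla\Psi$ for some $\Psi$. The two claimed inequalities follow from the choice of $s_0$, (4) and (12). In view of (11), it remains to prove the second condition of stability.

Fix $\delta\in(0,1/2]$, and let $\chi(s)=\rho(s+\delta,\xi^\delta)^\top\Delta(s)$. We have $\rho(s,\xi)=(Te^s)^{-1/2}\,\mathbb E[\xi\mid X_{e^s},X',m]$. Also, $\xi-e^{-\delta/2}\xi^\delta$ is independent of $(\omega,\xi^\delta)$. Therefore
$$\operatorname{Cov}(\Delta(s)\mid X',m)\le T^{-1}\operatorname{Cov}(\xi\mid X',m)\le T^{-1}\big(I+\operatorname{Cov}(\xi^\delta\mid X',m)\big).$$
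As $\rho(s+\delta,\xi^\delta)$ is a function of $(X',m)$, it follows that
$$\mathbb E|\chi(s)|\le C\sqrt{(1+\gamma(s+\delta))/T}.$$
Thus $\int_{\mathcal I}|\chi(s)|\,ds=o_1$.

Now
$$\|\Delta(s)\|^2=\|\rho(s,\xi)\|^2-\|\rho(s+\delta,\xi^\delta)\|^2-2\chi(s).$$
Add the same identity with $\xi$ and $\xi^\delta$ exchanged, and integrate over $\mathcal I$. The squared norms telescope, leaving
$$\int_{\mathcal I}\|\Delta(s)\|^2ds\le\sum_{\zeta\in\{\xi,\xi^\delta\}}\int_{s_0}^{s_0+\delta}\|\rho(s,\zeta)\|^2ds+o_1\le C\delta+o_1 .$$
Finally, by (11), shifting the interval of integration in $F(\xi^\delta)$ by $\delta$ changes the integral by at most $C\delta+o_2$. Hence
$$\frac{\tau}{\sqrt t}\|F(\xi)-F(\xi^\delta)\|\le\int_{\mathcal I}\|\Delta(s)\|\,ds+C\delta+o_2\le C\sqrt\delta+o_2 . \qquad ∎$$

**Lemma A.2 (Smoothed gradients).** Let $(u,\xi)$ be jointly Gaussian with $\mathbb E[u\xi^\top]=K$, where $\|K\|$ is bounded away from one. For polynomials $f$, define $\mathcal Df(\xi)=\mathbb E[\nabla f(u)\mid\xi]$.

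(i) $\mathcal D$ extends to $L^2$, with $\|\mathcal D\|^2=\|\mathcal D^*\|^2\le c(\|K\|^2)$.

(ii) For $0\le f\le1$, we have $\|\mathcal Df(\xi)\|\le C$ and
$$\mathcal Df=(I-KK^\top)^{-1}\mathbb E[(u-K\xi)f\mid\xi],\qquad\mathbb E[\xi(\mathcal Df)^\top]=K^\top\mathbb E[(uu^\top-I)f].$$

(iii) Suppose that $\|A\|\le C$, that $\nabla\Psi$ is stable, and that $\mathbb E\|\nabla\Psi\|^2\le C$. For small fixed $\epsilon>0$, the function $\mathcal D^*(A\nabla\Psi)$ is within $C\epsilon$ in $L^2$ of a function $Y$ with $\mathbb E[Y\mid\omega]=0$ and a stable gradient.

*Proof:* Let $f_k$ be the Hermite component of $f$ of degree $k$. Its gradient has Hermite degree $k-1$, and $\mathbb E\|\nabla f_k\|^2=k\,\mathbb Ef_k^2$. Conditioning on $\xi$ preserves that degree and multiplies the norm by at most $\|K\|^{k-1}$. Orthogonality proves (i).

The identities in (ii) follow from Gaussian integration by parts and density of polynomials. The first gives $\|\mathcal Df\|\le(1-\|K\|^2)^{-1/2}$.

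For (iii), take
$$Y=\epsilon^{-1}(\Pi_{K+\epsilon A}\Psi-\Pi_K\Psi).$$
Its conditional mean is zero. Its gradient is stable because $\nabla\Pi_K\Psi=K\Pi_K\nabla\Psi$.

On Hermite degree $k$, the operator $\Pi_K$ acts as $K^{\otimes k}$. For small $s$, the second derivative of $s\mapsto\Pi_{K+sA}$ therefore vanishes on constants and has norm at most
$$\sup_{k\ge2} k(k-1)\|A\|^2\|K+sA\|^{k-2}\le C.$$
The first derivative at zero maps $\Psi$ to $\mathcal D^*(A\nabla\Psi)$, which is Price's identity. Indeed, for $f=e^{p_1^\top u-\|p_1\|^2/2}$ and $\Psi=e^{p_2^\top\xi-\|p_2\|^2/2}$, both expressions have inner product $p_1^\top Ap_2\,e^{p_1^\top Kp_2}$ with $f$, and such exponentials span dense subspaces. Taylor's formula and the Gaussian Poincaré inequality $\operatorname{Var}(\Psi\mid\omega)\le\mathbb E[\|\nabla\Psi\|^2\mid\omega]$ complete the proof. ∎

**Lemma A.3 (Gaussian bound for stable gradients).** Suppose that $\mathbb E[Y(u)\mid\omega]=0$ and that $\nabla Y$ is stable. Let $\sigma^2=\mathbb E[Y^2\mid\omega]$. Then, uniformly over $0\le f\le1$,
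$$\mathbb E[fY\mid\omega]\le\sigma\,\mathcal U(\mathbb E[f\mid\omega])+o_1 .$$

*Proof:* Let $\Theta=\nabla Y^\top\int_0^1\Pi_{sI}\nabla Y\,ds$. The Gaussian covariance identity gives $\mathbb E[\Theta\mid\omega]=\sigma^2$. Since $\Theta$ is an inner product of stable fields, for some constant $C'>0$,
$$|\Theta|\le C'+o_1,\qquad|\Theta(u)-\Theta(u^\delta)|\le C'\sqrt\delta+o_1 . \tag{13}$$

Borell's reverse hypercontractive inequality [16] states that measurable sets $\mathcal A,\mathcal B$ satisfy
$$\mathbb P(u\in\mathcal A,\ u^\delta\in\mathcal B)\ge\big(\mathbb P(u\in\mathcal A)\,\mathbb P(u\in\mathcal B)\big)^{1/(1-e^{-\delta/2})}.$$
Apply it given $\omega$ to $\mathcal A=\{\Theta>\bar\Theta+2C'\sqrt\delta\}$ and $\mathcal B=\{\Theta\le\bar\Theta\}$, where $\bar\Theta$ is a conditional median. By (13), the expectation of the left side tends to zero. Hence $\mathbb P(u\in\mathcal A)\to0$. The lower tail is treated in the same way.

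Since $\delta$ is arbitrary, $\Theta-\bar\Theta\to0$ in probability. The first bound in (13), with $|\bar\Theta|\le2\,\mathbb E[|\Theta|\mid\omega]$, upgrades this to $L^1$ convergence. Consequently $\Theta-\sigma^2=o_1$.

Let $d_W$ be the 1-Wasserstein distance between the conditional law of $Y$ and $\mathcal N(0,\sigma^2)$. The Malliavin–Stein bound [14, Theorem 5.1.3] gives $\sigma d_W\le\mathbb E[|\Theta-\sigma^2|\mid\omega]$. Since also $d_W\le2\sigma$, we obtain $\mathbb Ed_W^2\to0$.

Let $\beta=\mathbb E[f\mid\omega]$, $p=-\sigma\Phi^{-1}(\beta)$, and let $N$ be an independent standard normal variable. The cases $\sigma=0$ and $\beta\in\{0,1\}$ are trivial. Otherwise,
$$\mathbb E[fY\mid\omega]\le p\beta+\mathbb E[(Y-p)_+\mid\omega]\le p\beta+\mathbb E[(\sigma N-p)_+\mid\omega]+d_W=\sigma\,\mathcal U(\beta)+d_W . \qquad ∎$$
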